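# AN $n\log n$ EXTREME POINT THEOREM FOR ORDERED POLYMATROIDS AND SHORT CERTIFICATES FOR SUBMODULAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Every feasible vector of an Ordered Polymatroid on $n$ elements with a monotone submodular rank function is a convex combination of Greedy-Vectors. Each of these reads up to $n$ values of the rank function. We prove, for every finite order, that they can be chosen to read only $n\lceil\log_2 n\rceil+2n$ values altogether, and that $n\log_2 n$ values may be necessary.

It follows that the minimum of any real submodular function on the ideals of an $n$-element order of width $w$ is certified by at most $n\lceil\log_2 w\rceil+2n+2$ of its values. For set functions this replaces the classical quadratic certificate by one with $O(n\log n)$ values. For integer-valued functions the certificate can be constructed in strongly polynomial time.

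*Mathematics Subject Classification.* 90C27, 52B40.

*Key words and phrases.* greedy algorithm, polymatroid, poset, submodular minimization, certificate.

## 1. INTRODUCTION AND NOTATIONS

The Submodular Linear Programs of Faigle and Kern [9] have the form

$$\max\ c^Tx\quad\text{subject to}\quad x^+(A)\le f(A)\ \text{ for all ideals }A. \tag{1}$$

Here $(E,\le)$ is an order with $n\ge1$ elements, and an ideal is a downward closed subset of $E$. The maximal elements of $A$ form the set $A^+$. We put $x(S):=\sum_{e\in S}x_e$ and $x^+(A):=x(A^+)$. The ideal generated by $S$ is $I(S)$, and $\chi(S)$ is the incidence vector of $S$. The width of the order is the largest size of an antichain. Logarithms have base 2.

A real function $f$ on the ideals is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ always holds. It is *monotone* if $A^+\subseteq B^+$ implies $f(A)\le f(B)$. Rank functions are normalized by $f(\emptyset)=0$. Following Krüger [16], we call the feasible region $\mathbb P(f)$ of (1) an Extended Ordered Polymatroid, and $\mathbb P_+(f):=\mathbb P(f)\cap\mathbb R^E_+$ an Ordered Polymatroid. The trivial order gives the polymatroids of Edmonds [7].

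For ideals $A,B$ let $A\sqcap B$ be the ideal generated by $(A^+\cap B)\cup(B^+\cap A)$. These generators are maximal in $A\cap B$, so $(A\sqcap B)^+\subseteq(A\cap B)^+$. An elementwise check gives

$$\chi(A^+)+\chi(B^+)=\chi((A\cup B)^+)+\chi((A\sqcap B)^+). \tag{2}$$

The form of submodularity suited to arbitrary orders is Krüger's condition [17]

$$f(A)+f(B)\ge f(A\cup B)+f(A\sqcap B)\quad\text{for all ideals }A,B. \tag{3}$$

Every monotone submodular function satisfies (3). On chain orders and rooted forests every submodular function does, because there $A\sqcap B=A\cap B$.

Krüger [16] identified the vertices of $\mathbb P_+(f)$ with the Greedy-Vectors for monotone submodular $f$ on chain orders. General orders are treated in [10, 17]. Thus $n$ values of $f$ prove that a vertex is feasible. We ask how many values are needed for an arbitrary feasible vector.

The classical answer combines the extreme point theorem with Carathéodory's theorem. It uses about $n$ Greedy-Vectors, hence about $n^2$ values. This is Cunningham's certificate for submodular minimization [5], on which combinatorial algorithms such as [14] are built. Its size has been regarded as a barrier to subquadratic algorithms (see the discussion in [4]), and to our knowledge no general subquadratic certificate was known. For finding a minimizer of a set function, the best general bounds are $O(n^2\log n)$ evaluations [8, 15] and, for deterministic algorithms, $\Omega(n\log n)$ evaluations [3]. Nearly linear bounds are known for small integer values [1, 4] and for sparse minimizers [12].

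We show that the Greedy-Vectors can be made to share most of their ideals. Under (3), with monotonicity in the case of $\mathbb P_+(f)$, a total of

$$N(n):=n\lceil\log n\rceil+2n$$

ideals is enough, and the leading term is best possible (Theorem 1). This yields certificates with $O(n\log n)$ values for the minimum of every submodular function (Theorem 2). For integer-valued functions they can be constructed in strongly polynomial time (Theorem 3). The bound concerns the values that a certificate contains. We do not reduce the number of evaluations needed to find a minimizer.

## 2. GREEDY-VECTORS AND FACES

In this section $f$ satisfies (3) and $f(\emptyset)=0$. Let $(p_1,\dots,p_k)$ be a linear extension of the suborder on a set $E'\subseteq E$, and put $A_i:=I(\{p_1,\dots,p_i\})$. The corresponding *Greedy-Vector* is computed by

PRIMAL GREEDY:

$$\begin{aligned}x_{p_i}&:=f(A_i)-x(A_i^+\setminus\{p_i\})&&\text{for }i=1,\dots,k,\\ x_e&:=0&&\text{for }e\in E\setminus E'.\end{aligned}$$

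It is the only vector that vanishes outside $E'$ and satisfies $x^+(A_i)=f(A_i)$ for all $i$. We regard the linear extension as part of the Greedy-Vector and say that the vector *reads* the ideals $A_1,\dots,A_k$. It is *full* if $E'=E$.

The first lemma is known [9, 17].

**Lemma 1.** *Every full Greedy-Vector belongs to $\mathbb P(f)$.*

*Proof.* By (2), the slack $s:=f-x^+$ satisfies (3). It vanishes on $A_0=\emptyset,A_1,\dots,A_n$. For an ideal $A\ne\emptyset$ take the least $i$ with $A\subseteq A_i$. Then $A\cup A_{i-1}=A_i$, so $s(A)\ge s(A\sqcap A_{i-1})$. The ideal on the right is a proper subset of $A$, and $s(A)\ge0$ follows by induction. $\diamond$

From now on $\mathbb P$ denotes either $\mathbb P(f)$ or, for monotone $f$, the polytope $\mathbb P_+(f)$. For $y\in\mathbb P$ let $F(y)$ be the smallest face containing $y$, and let $d(y)$ be its dimension. An ideal $A$ is *tight* at $y$ if $y^+(A)=f(A)$.

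A *frame* at $y$ is a pair $(Z,\mathcal C)$ with the following properties:

- $Z$ is a set of elements $e$ with $y_e=0$, where we require $Z=\emptyset$ if $\mathbb P=\mathbb P(f)$;
- $\mathcal C$ is a chain of nonempty tight ideals $A$ with $A^+\cap Z=\emptyset$.

The members of the frame are those of $Z$ and of $\mathcal C$. A frame is *maximal* if no member can be added. Notice that a frame at $y$ is also a frame at every point of $F(y)$.

**Lemma 2.** *Every maximal frame $(Z,\mathcal C)$ at $y$ has exactly $n-d(y)$ members, and the corresponding equations define the affine hull of $F(y)$. If $y$ is a vertex, then it is a Greedy-Vector with $E'=E\setminus Z$ that reads exactly the ideals of $\mathcal C$.*

*Proof.* Let $W$ be spanned by the vectors $\chi(\{e\})$, $e\in Z$, and $\chi(A^+)$, $A\in\mathcal C$. These vectors are linearly independent, since each $A^+$ avoids $Z$ and contains an element outside all smaller ideals of $\mathcal C$. We show by uncrossing that $W$ contains the normal of every inequality active at $y$.

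Let $\mathcal T$ be the family of tight ideals $A$ with $A^+\cap Z=\emptyset$. By (2) and (3), it is closed under $\cup$ and $\sqcap$. We prove $\chi(A^+)\in W$ for $A\in\mathcal T$ by induction on $|A|$. For $A\ne\emptyset$, let $C$ be the largest member of $\mathcal C\cup\{\emptyset\}$ that does not contain $A$. Then $A\cup C$ belongs to $\mathcal T$ and is comparable with all members of $\mathcal C$. By maximality, $A\cup C\in\mathcal C$. The induction hypothesis applies to $A\sqcap C$, so (2) gives $\chi(A^+)\in W$. This settles the case $\mathbb P=\mathbb P(f)$.

Now let $\mathbb P=\mathbb P_+(f)$. If $A$ is tight and $y$ vanishes on a set $Y$, then $I(A^+\setminus Y)$ is tight as well, because

$$y(A^+\setminus Y)=f(A)\ge f(I(A^+\setminus Y))\ge y(A^+\setminus Y).$$

The choice $Y=Z$ shows that $\chi(A^+)\in W$ for every tight $A$. If $y_e=0$ and $e\notin Z$, then by maximality $e\in A^+$ for some $A\in\mathcal C$. The choice $Y=\{e\}$ gives

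$$\chi(\{e\})=\chi(A^+)-\chi(A^+\setminus\{e\})\in W.$$

This proves the first assertion.

For a vertex we have $|\mathcal C|=|E'|$. Each $A\in\mathcal C$ is generated by $A\cap E'$. Hence the sets $A\cap E'$ are distinct, and they are the nonempty initial segments of a linear extension of $E'$. The equations of the frame are those of PRIMAL GREEDY. $\diamond$

We also need a fact about arbitrary polytopes. It is the antipodal point theorem of Barba et al. [2], together with a bound on the sum of the dimensions. Dobbins [6] extended that theorem to more than two points. We give a proof because Theorem 3 uses its details.

**Lemma 3.** *Let $F=F(y)$ be bounded and of dimension $d\ge2$. Then $y=\frac12(y'+y'')$ for two points $y',y''\in F$ with*

$$d(y')+d(y'')\le d\qquad\text{and}\qquad d(y'),\,d(y'')\le\lceil d/2\rceil.$$

*Proof.* The polytope $Q:=F\cap(2y-F)$ is invariant under the reflection $v\mapsto\bar v:=2y-v$. Let $v\in Q$. The direction spaces of $F(v)$ and $F(\bar v)$ meet in a space of dimension at least $d(v)+d(\bar v)-d$. Small moves of $v$ within this space stay in $Q$. Therefore

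$$d(v)+d(\bar v)\le d+j\quad\text{if $v$ lies in a $j$-dimensional face of }Q. \tag{4}$$

Call a vertex $v$ of $Q$ *red* if $d(v)>\lceil d/2\rceil$, and *blue* if $d(\bar v)>\lceil d/2\rceil$. By (4), no vertex has both colours. Suppose that a red vertex $u$ and a blue vertex $v$ are adjacent. Their midpoint $t$ satisfies $d(t)\ge d(u)$ and $d(\bar t)\ge d(\bar v)$. Hence $d(t)+d(\bar t)\ge d+2$, contrary to (4) with $j=1$.

The reflection exchanges the colours, and the graph of $Q$ is connected. So some vertex $v$ is uncoloured. Take $y'=v$ and $y''=\bar v$. $\diamond$

## 3. MAIN RESULTS

When several Greedy-Vectors read the same ideal, we count this ideal once.

**Theorem 1.** *Let $(E,\le)$ be any order on $n$ elements, and let $f$ satisfy (3) and $f(\emptyset)=0$.*

*(a) If $f$ is monotone, then every $x\in\mathbb P_+(f)$ is a convex combination of at most $n+1$ Greedy-Vectors that together read at most $N(n)$ ideals.*

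*(b) Every $x\in\mathbb P(f)$ is dominated componentwise by a convex combination of at most $n+1$ full Greedy-Vectors that together read at most $N(n)$ ideals.*

*(c) For every $n$ there is an instance on the trivial order for which both (a) and (b) require more than $n\log n$ ideals, however many Greedy-Vectors are allowed.*

*Proof.* Put $N(0):=0$. The main step is the following.

*Claim.* Let $F(y)$ be bounded, let $d=d(y)$, and let $\Phi$ be a maximal frame at $y$. Then $y$ is a convex combination of vertices of $F(y)$ that have maximal frames extending $\Phi$, and these frames together have at most $N(d)$ members outside $\Phi$.

For $d=0$ there is nothing to prove. For $d=1$ we extend $\Phi$ at both ends of the edge $F(y)$. By Lemma 2 this takes $2=N(1)$ new members.

Let $d\ge2$ and $\ell:=\lceil\log d\rceil$. Choose $y',y''$ by Lemma 3, and put $a:=d(y')$ and $b:=d(y'')$. Extend $\Phi$ to a maximal frame at $y'$ and, separately, to a maximal frame at $y''$. By Lemma 2 this takes $d-a$ and $d-b$ new members. Since $a,b\le\lceil d/2\rceil<d$, the induction hypothesis applies to both frames. Moreover, $N(a)\le a(\ell+1)$ and $N(b)\le b(\ell+1)$. The number of members outside $\Phi$ is therefore at most

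$$(d-a)+(d-b)+(a+b)(\ell+1)=2d+(a+b)\ell\le N(d).$$

This proves the Claim. Together with $\Phi$, the frames have at most $n-d+N(d)\le N(n)$ members. By Lemma 2 the vertices are Greedy-Vectors that read only ideals among these members. Carathéodory's theorem lets us discard all but $n+1$ of the vertices.

For (a) we take $y=x$, since $\mathbb P_+(f)$ is bounded.

For (b) we raise the coordinates of $x$ one after another as far as feasibility allows. At the resulting point $y\ge x$, every element is maximal in some tight ideal. On $\mathbb P(f)$ each coordinate is bounded above, by the inequality for $I(\{e\})$. On $F(y)$ the tight ideals then bound each coordinate below. So $F(y)$ is bounded, and the Claim applies.

For (c) let $f(A):=|A|+1$ for $A\ne\emptyset$, and let $x_e:=1+1/n$ for all $e$. Then $f$ is monotone and submodular, and $x$ is feasible. A Greedy-Vector with $E'\neq\emptyset$ has the value 2 at $p_1$ and the value 1 on the rest of $E'$. Suppose that a convex combination of Greedy-Vectors with positive coefficients dominates $x$. Since $x(E)=n+1$, all these vectors are full. Since $x_e>1$, each $e$ occurs as $p_1$ in one of them.

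For every set $S\ne E$ that is read, choose as its parent a superset of size $|S|+1$ that is also read. Following parents from the $n$ singletons gives a tree with root $E$ whose leaves are the singletons. We show that a subtree with root $S$ and $t$ leaves has at least

$$t\log t+|S|-t$$

edges. This is true for a leaf. Otherwise let $S$ have $r\ge1$ children, with $t_1,\dots,t_r$ leaves in their subtrees. By induction and the convexity of $t\log t$, the number of edges is at least

$$\sum_{i=1}^r\bigl(t_i\log t_i+|S|-t_i\bigr)\ \ge\ t\log t-t\log r+r|S|-t.$$

The desired bound follows from $|S|\ge t$ and $r-1\ge\log r$. Thus the whole tree has at least $n\log n$ edges, and hence more than $n\log n$ nodes. $\diamond$

**Remark.** The Claim uses only the count of members in Lemma 2. This count also holds for the facets through a point of a simple polytope. Hence every point of a simple $n$-dimensional polytope is a convex combination of vertices that together lie on at most $N(n)$ facets.

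We turn to minimization, where $f$ need not be monotone or normalized. A family $\mathcal Q$ of ideals *certifies the minimum* of a submodular function $f$ if it contains a minimizer, and every submodular function that agrees with $f$ on $\mathcal Q$ has the same minimum value as $f$.

**Theorem 2.** *Let $f$ be a real submodular function on the ideals of an order with $n$ elements and width $w$. Then the minimum of $f$ is certified by a family of at most*

$$n\lceil\log w\rceil+2n+2$$

*ideals. In particular, $N(n)+2$ sets certify the minimum of any submodular function on $2^E$.*

*Proof.* Let $m:=\min f$. Define $h(\emptyset):=0$ and $h(A):=f(A)-m$ for $A\ne\emptyset$. The function $h$ is nonnegative, and it is submodular because $f(\emptyset)\ge m$. We construct a vector $z$ with

$$0\le z(A)\le h(A)\quad\text{for all ideals }A. \tag{5}$$

In this proof an ideal is called tight if $z(A)=h(A)$.

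Start with $z=0$. Take in turn each of the directions $\chi(\{e\})$, $e\in E$, and $\chi(\{u\})-\chi(\{v\})$, $u<v$, and move $z$ along it as far as (5) permits. No move decreases $z(A)$ for an ideal $A$, so tight ideals stay tight. At the end every element lies in a tight ideal. Also, for every pair $u<v$, some tight ideal contains $u$ but not $v$.

Tight ideals are closed under union and intersection, since $h-z$ is nonnegative and submodular. In particular $E$ is tight. Choose a maximal chain

$$\emptyset=C_0\subset C_1\subset\dots\subset C_r=E$$

of tight ideals, and put $B_j:=C_j\setminus C_{j-1}$. Each $B_j$ is an antichain. Indeed, if $u<v$ both lay in $B_j$, a tight ideal $T$ separating them would give a tight ideal $C_{j-1}\cup(T\cap C_j)$ strictly between $C_{j-1}$ and $C_j$.

Hence $|B_j|\le w$, and

$$h_j(S):=h(C_{j-1}\cup S)-h(C_{j-1})$$

is defined and submodular on all subsets of $B_j$. For the trivial order on $B_j$, the restriction of $z$ lies in $\mathbb P(h_j)$. By Theorem 1(b), it is dominated by a convex combination of full Greedy-Vectors that read a family $\mathcal Q_j$ of at most $N(|B_j|)$ sets.

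Let $\mathcal Q$ consist of $\emptyset$, one minimizer of $f$, and all ideals $C_{j-1}\cup S$ with $S\in\mathcal Q_j$. This family satisfies the stated bound. It contains every $C_j$, because $B_j\in\mathcal Q_j$.

Now let $g$ be submodular and equal to $f$ on $\mathcal Q$. Define $\tilde h$ and $\tilde h_j$ from $g$ as above, using the same number $m$. They are submodular, since $g(\emptyset)\ge m$. The chosen Greedy-Vectors of $h_j$ are also Greedy-Vectors of $\tilde h_j$. Lemma 1 therefore gives $z(S)\le\tilde h_j(S)$ for all $S\subseteq B_j$. By (5) and submodularity, every ideal $A$ satisfies

$$0\le z(A)\le\sum_{j=1}^r\tilde h_j(A\cap B_j)\le\sum_{j=1}^r\bigl(\tilde h(A\cap C_j)-\tilde h(A\cap C_{j-1})\bigr)=\tilde h(A).$$

Thus $g\ge m$, and $g$ attains $m$ on $\mathcal Q$. $\diamond$

**Remark.** On every order, $n+1$ ideals are necessary for $f=0$. Given only $n$ ideals, some nonzero affine function vanishes on their incidence vectors. It cannot vanish on a maximal chain of ideals, so it or its negative has a negative minimum. Hence Theorem 2 is optimal up to a factor $O(\log(2w))$. We do not know whether this factor can be removed by certificates that do not come from Greedy-Vectors.

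Theorem 2 also limits a standard method for oracle lower bounds. The method fixes a reference function and shows that few queries cannot distinguish it from a function with a hidden better set. For unconstrained submodular minimization it cannot prove a bound above $N(n)+2$, since the fixed queries $\mathcal Q$ always make this distinction.

The proof of Lemma 3 walks on the graph of a polytope, and the walk may be long. For base polytopes it can be replaced by bisection.

**Theorem 3.** *In Theorem 2, let the order be given explicitly, and let $f$ be integer-valued and given by an evaluation oracle. Then $\mathcal Q$, the vector $z$, and convex combinations of Greedy-Vectors proving that $\mathcal Q$ is a certificate can be computed in strongly polynomial time.*

*Proof.* The base polytope of a submodular function $h$ on $2^B$ with $h(\emptyset)=0$ is the face $x(B)=h(B)$ of $\mathbb P(h)$. Its faces, and their reflections in a point, are again base polytopes, with rank functions given explicitly in terms of $h$. We use three further standard results.

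(i) A submodular function on the ideals between two given ideals can be minimized in strongly polynomial time [13, Chapter 10].

(ii) A linear function can be maximized over the intersection of two base polytopes in strongly polynomial time [11], [18, Chapter 47].

(iii) The incidence matrix of the union of two chains of sets is totally unimodular [7].

By (i) we can compute a minimizer and the integral vector $z$. We can also extend any chain of tight sets to a maximal one: between consecutive members, minimize the slack with one element forced in and another forced out. By Lemma 2 this gives $d(y)$ for any point $y$ of a base polytope.

Fix $j$ and identify $B_j$ with $\{1,\dots,k\}$. The restriction of $z$ already lies in the base polytope of $h_j$. The recursion of the Claim has depth at most $\lceil\log k\rceil$, so it makes $O(k)$ calls. We omit the final application of Carathéodory's theorem. It remains to find an uncoloured vertex of $Q=F\cap(2y-F)$ in Lemma 3.

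By Lemma 2, the affine hull of each face of $Q$ is defined by equations from two chains. By (iii), the vertices of $Q$ are integral when $y$ is integral. So all points in the recursion are integral points of the base polytope. Also by (iii), every edge of $Q$ has a direction $\delta\in\{0,\pm1\}^k$.

Put $c_i:=3^i$ and $c'_i:=3^{ki}$. A sum of distinct powers of 3 with coefficients in $\{0,\pm1,\pm2\}$ vanishes only if all coefficients do. Hence $c^T\delta\ne0$ for every edge direction. For linearly independent edge directions $\delta,\delta'$ we likewise get

$$(c^T\delta)(c'^T\delta')-(c^T\delta')(c'^T\delta)=\sum_{i,l=1}^k3^{\,i+kl}(\delta_i\delta'_l-\delta'_i\delta_l)\ne0.$$

Thus, for every real $\theta$, the objective $\theta c+c'$ is maximized on a vertex or an edge of $Q$. An edge can occur only at a breakpoint $\theta=-c'^T\delta/c^T\delta$. Breakpoints have denominators below $3^{k+1}$ and absolute values below $3^{k^2+1}$. Distinct breakpoints differ by more than $9^{-(k+1)}$.

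Consider the odd multiples of $16^{-(k+1)}$ of absolute value at most $3^{k^2+1}+1$. None of them is a breakpoint, and at most one breakpoint lies between two consecutive ones. The optimal vertices for consecutive values are therefore equal or adjacent. The first and last values give the $c$-minimal and the $c$-maximal vertex of $Q$, which are reflections of each other.

If these two vertices are uncoloured, we are done. Otherwise they have opposite colours, and we bisect the sequence while keeping ends of opposite colours. Vertices of opposite colours are neither equal nor adjacent, so an uncoloured vertex is found after $O(k^2)$ applications of (ii). $\diamond$

We close with the consequence for programs of type (1). It covers weighted polymatroid intersection, and it needs neither monotonicity nor integrality.

**Corollary 1.** *Let $f_1,\dots,f_r$ be submodular rank functions on the ideals of $r$ orders on $E$, and let $R\subseteq\mathbb R^E$ be a polyhedron. Suppose that $x$ maximizes $c^Tx$ over*

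$$R\cap\mathbb P_+(f_1)\cap\dots\cap\mathbb P_+(f_r).$$

*Then there is a collection of at most $r(N(n)+2)+n$ values of these functions such that $x$ remains feasible and optimal whenever the $f_i$ are replaced by submodular rank functions having the same values there.*

*Proof.* Since $x\ge0$, identity (2) shows that $-x^+$ is submodular. Hence each $f_i-x^+$ is submodular with minimum 0. Theorem 2 certifies this minimum, and thereby the feasibility of $x$, with at most $N(n)+2$ values of $f_i$.

By linear programming duality, $c$ is a nonnegative combination of the normals of at most $n$ inequalities active at $x$. Fixing their right-hand sides takes at most $n$ further values and preserves optimality. $\diamond$
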